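\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\bd}{\mathrm{bd}\,}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Universal secant dynamics in smooth convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient curves of a convex function with a unique minimizer converge, but their secants need not. We determine what the secants can do. In $\R^n$, $n\geq2$, every smooth isotopy of the unit sphere is followed by the secants of all the gradient curves of a single convex function. After a change of time, the agreement is exact at integer times and within any prescribed error in between. The function can be taken $C^\infty$ and flat at its minimizer, or $C^2$ with identity Hessian there. In the second case the Hessian can be required to approach the identity at any given non-Dini rate, whereas a Dini rate forces the secants to converge.\\
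The same $C^2$ classes are exactly universal for gradient descent with a fixed step in $(0,1)$. This rests on a factorization theorem: every diffeomorphism which is compactly isotopic to the identity is a finite composition of gradients of smooth convex functions. Finally, for a Baire generic $L$-smooth $\mu$-strongly convex function, $0<\mu<L$, the secants of every nonconstant gradient curve are dense in the sphere.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Question and approach}

Let $f\colon\R^n\to\R$ be smooth and convex, with $0$ as its only minimizer. The solutions of $\dot x=-\nabla f(x)$ are very constrained: their norm decreases, any two of them get closer, and they reach $0$ with finite length \cite{MP}. Does convexity also constrain the way they arrive, that is, the motion of the \emph{secants} $x/\|x\|$?

For analytic functions the secants converge. This is Thom's gradient conjecture, proved by Kurdyka, Mostowski and Parusi\'nski \cite{KMP}. For convex functions there are planar counterexamples. Daniilidis, Ley and Sabourau \cite{DLS} found spiraling curves. Bolte and Pauwels \cite{BP} asked whether any higher order rigidity survives in the smooth convex setting. From their level set interpolation theorem they obtained a $C^k$ function for which no nonconstant curve has convergent secants, and they call the resulting phase portrait mysterious. Daniilidis, Haddou and Ley \cite{DHL} showed that spiraling is compatible with the \L ojasiewicz inequality.

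These examples rule out one property. They leave open which phase portraits are possible, whether anything richer than oscillation or rotation can occur, and whether the failures are exceptional. We answer these three questions in every dimension $n\geq2$.

There is one evident restriction. Gradient curves cross the spheres centered at $0$ transversally, so their secants move by an isotopy of the unit sphere $S$. Our main result is that, up to a change of time and an arbitrarily small error, there is no other. In short form:

\begin{theorem*}[Universality of secants\footnote{See Theorem~\ref{th:main} for the complete statement.}]
Let $n\geq2$ and let $(\psi_t)_{t\geq0}$ be the flow of any smooth time-dependent vector field on $S$. There exist a $C^\infty$ convex coercive function on $\R^n$, minimal at $0$ and with positive definite Hessian elsewhere, and radii $r(t)\downarrow0$ with the following property. For every $\theta\in S$, the gradient curve issued from $\theta$ meets the sphere of radius $r(t)$ in a direction which equals $\psi_t(\theta)$ for integer $t$, and whose distance to $\psi_t(\theta)$ tends to $0$ as $t\to\infty$, uniformly in $\theta$.
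\end{theorem*}

As in \cite{BP}, the function is assembled from consecutive rings, but here each ring must steer all the curves at once. The first order effect of a small deformation of concentric spheres is only a gradient field on $S$. The remaining motions appear because successive rings act through gradients for \emph{different} metrics. Once enough metrics are present, the linearized problem can be solved algebraically, by the device Nash used for free maps \cite{Nash,Gromov}. The Nash--Moser theorem then gives exact solutions. For gradient descent, an explicit identity between gradient maps replaces this machinery.

Several earlier ideas are related to ours. A single sufficiently regular strongly self-contracted curve is a gradient curve of a $C^1$ convex function \cite{DL}. Agrachev and Caponigro \cite{AC} generate diffeomorphism groups from vector fields which may be multiplied by arbitrary functions, an operation that gradients do not allow. Our approximation step is a splitting argument of the kind that is standard in that theory. Spreading a fragmented diffeomorphism over many fundamental domains of a contraction is a technique used for Mather invariants in \cite{BCVW}. The factorization theorem is a nonlinear counterpart of Ballantine's theorem on products of positive definite matrices \cite{Ballantine}. Abdelgalil and Georgiou study such products as holonomies of optimal transport \cite{AG}. Local planar factorizations into gradient maps, without convexity, are given in \cite{PTT}.

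\subsection{A digest of results}

The dimension is $n\geq2$ unless specified. All curves and sequences below converge to the minimizer; the results describe how they approach it.

\paragraph{Structural results}
\begin{itemize}
\item[(i)] \textbf{Sharp regularity threshold.} Consider $C^2$ functions, minimal at $0$, with $\|\nabla^2f(x)-I\|\leq\omega(\|x\|)\leq1/2$, where $\omega$ is nondecreasing. If $\int_0^1\omega(r)\,dr/r$ is finite, secants converge. If it is infinite, every isotopy is realized as above (Proposition~\ref{pr:dini}, Theorem~\ref{th:main}).
\item[(ii)] \textbf{Interpolation of level sets and curves.} Up to scale factors given by the proof, one can prescribe a sequence of smooth positively curved sublevel sets together with the maps that the gradient flow induces between their boundaries. The only condition on these diffeomorphisms is their isotopy class (Theorem~\ref{th:shapes}).
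\item[(iii)] \textbf{Factorization.} Diffeomorphisms which are compactly isotopic to the identity are finite compositions of gradients of smooth strongly convex functions (Theorem~\ref{th:factor}).
\end{itemize}

\paragraph{Gradient descent}
\begin{itemize}
\item[(iv)] \textbf{Exact universality.} Fix a step in $(0,1)$. In every non-Dini class of (i), the rescaled iterates can execute any sequence of diffeomorphisms of $S^{n-1}\times S^1$ isotopic to the identity (Theorem~\ref{th:gd}). Chaos thus occurs in the plane, with condition number arbitrarily close to $1$.
\item[(v)] \textbf{Iteration counts.} For well conditioned $C^{1,1}$ functions, the number of steps needed to reach a given accuracy can be a linear term plus the Birkhoff sum of any smooth function along any diffeomorphism of $S$ isotopic to the identity (Corollary~\ref{co:count}).
\item[(vi)] \textbf{All step sizes at once.} The $C^\infty$ function of the main theorem can be chosen so that every gradient sequence with nonsummable steps in $(0,1]$ asymptotically follows the prescribed dynamics (Corollary~\ref{co:steps}).
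\end{itemize}

\paragraph{Phase portraits}
\begin{itemize}
\item[(vii)] \textbf{All limit sets.} For $n\geq3$ there is one $C^\infty$ convex function for which every nonempty compact connected subset of $S$ is the limit set of the secants of some gradient curve (Corollary~\ref{co:continua}).
\item[(viii)] \textbf{Genericity.} Give the class of $L$-smooth $\mu$-strongly convex functions, $0<\mu<L$, the topology of locally uniform convergence. For a residual set of functions, all nonconstant gradient curves have dense secants. The same holds for gradient descent with a fixed step in $(0,1/L)$ (Theorem~\ref{th:generic}).
\end{itemize}

\section{Preliminaries}

From now on ``smooth'' means $C^\infty$, and $n\geq2$. The unit sphere $S\subset\R^n$ carries its round metric $g$, with gradient $\nabla_S$. The time-one map of a vector field $X$ is written $\exp(X)$. An \emph{isotopy} is a smooth one-parameter family of diffeomorphisms starting at the identity. The diffeomorphisms of $S$ reached by isotopies form the group $\Diff_0(S)$. For maps of $S$ we put $d(\varphi,\psi)=\sup_\theta\|\varphi(\theta)-\psi(\theta)\|$.

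\subsection{Transition maps and the Dini condition}

Let $f$ be convex and smooth outside $0$, with $\argmin f=\{0\}$. Then $\langle\nabla f(x),x\rangle>0$ for $x\neq0$. Writing $x=e^{-s}\theta$, we can therefore parametrize gradient curves by $s$, and $\theta$ then solves a smooth differential equation on $S$. For $0<r\leq1$, let $rH_r(\theta)$ be the point of norm $r$ on the gradient curve issued from $\theta\in S$. The \emph{transition maps} $H_r$ form an isotopy in the parameter $s=-\log r$.

A \emph{modulus} is a nondecreasing function $\omega\colon(0,\infty)\to(0,1/2]$. It is \emph{Dini} if $\int_0^1\omega(r)\,dr/r<\infty$. Equivalently, $\sum_k\omega(cq^k)<\infty$ for one, and then for all, $c>0$ and $q\in(0,1)$. We denote by $\F_\omega$ the class of functions $f\in C^2(\R^n)$, smooth outside $0$, such that
\[
f(0)=0,\quad\nabla f(0)=0,\quad\nabla^2f(0)=I,\quad\|\nabla^2f(x)-I\|\leq\omega(\|x\|)\ \text{ for }x\neq0.
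\]
They are strongly convex and satisfy
\begin{equation}\label{e:grad}
\|\nabla f(x)-x\|\leq\omega(\|x\|)\,\|x\|.
\end{equation}
The positive side of the threshold is a classical perturbation argument, see \cite{Hartman}.

\begin{proposition}[The Dini case]\label{pr:dini}
Let $\omega$ be Dini and $f\in\F_\omega$. The secants of every nonconstant gradient curve converge. So do those of every sequence $x_{k+1}=x_k-\gamma\nabla f(x_k)$, $\gamma\in(0,1)$, which does not hit $0$.
\end{proposition}

\begin{proof}
Along a curve, \eqref{e:grad} gives $\|d\theta/ds\|\leq2\omega(e^{-s})$, which is integrable at $+\infty$. Along a sequence it gives $\|x_{k+1}\|\leq(1-\gamma/2)\|x_k\|$, and consecutive secants differ by at most $2\gamma\,\omega(\|x_k\|)/(1-\gamma)$. This is summable.
\end{proof}

\subsection{Layers}

To a smooth function $u$ on the cylinder $\R\times S$ we associate
\[
F(s,\theta)=s+u(s,\theta),\qquad f_u(e^{-s}\theta)=\tfrac12e^{-2F(s,\theta)},\qquad f_u(0)=0.
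\]
Thus $f_0=\|\cdot\|^2/2$. Let $|u|_2$ be the pointwise sum of the norms of $u$ and of its first two covariant derivatives. By homogeneity there is $C_n\geq1$ such that, wherever $|u|_2\leq1$,
\begin{equation}\label{e:hess}
\|\nabla^i(f_u-f_0)(x)\|\leq C_n\|x\|^{2-i}\,|u|_2(s,\theta),\qquad i=0,1,2.
\end{equation}
The Euclidean metric is $e^{-2s}(ds^2+g)$, and a conformal factor does not change orthogonal trajectories. Hence, if $\partial_sF>0$, the gradient curves of $f_u$ are the solutions of
\begin{equation}\label{e:V}
\frac{d\theta}{ds}=V(s,\theta),\qquad V=\frac{\nabla_SF}{\partial_sF}.
\end{equation}

A \emph{layer} on $[a,b]$ is a smooth function $u$, compactly supported in $(a,b)\times S$, with $\partial_sF>0$. We write $\Gamma_s$ for the flow of \eqref{e:V} with $\Gamma_a=\id$, and we call $\Gamma_b$ the \emph{holonomy} of the layer. Translating a layer does not change its holonomy. Stacking layers on consecutive intervals composes their holonomies.

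A \emph{budget} is a nonincreasing sequence $(\delta_k)_{k\in\N}$ in $(0,1/2]$ with $\sum\delta_k=\infty$. A layer in $s\geq0$ is \emph{within budget} if $|u|_2\leq\delta_k$ on $[k,k+1]\times S$ for all $k$.

\subsection{Two classical tools}

\paragraph{Nash--Moser surjectivity \cite[Part III, Theorem 1.1.3]{Hamilton}.} Let $\mathcal H$ be a smooth tame map between open subsets of tame Fr\'echet spaces. If its derivative has a smooth tame family of right inverses, then $\mathcal H$ maps every neighborhood of a point onto a neighborhood of its image. Smooth functions on a compact manifold, possibly with boundary, form a tame space, and $\Diff(S)$ is a tame manifold \cite[Part II]{Hamilton}.

\paragraph{Fragmentation \cite[Section 2.1]{Banyaga}.} Let a compact subset $K$ of a manifold be covered by open sets $U_1,\dots,U_p$. There are compact sets $K_i\subset U_i$ such that every diffeomorphism $h$ supported in $K$ and close enough to the identity is a product of diffeomorphisms $h_i$ supported in $K_i$. The factors tend to the identity in $C^\infty$ when $h$ does.

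\section{Convex interpolation of gradient curves}

\subsection{Gradient flows on the sphere are holonomies}

Fix $\beta\in C_c^\infty((0,1))$ with $\beta\geq0$ and $\int\beta=1$. Let $(\chi^\tau)_{\tau\in\R}$ be the flow of $\beta(s)\partial_s$ on $\R$. For $\phi\in C^\infty(S)$ set
\[
u_\phi(s,\theta)=\chi^{\phi(\theta)}(s)-s.
\]

\begin{lemma}[Elementary layers]\label{le:elem}
The function $u_\phi$ is a layer on $[0,1]$ with holonomy $\exp(\nabla_S\phi)$. It satisfies $|u_{\tau\phi}|_2\leq C(\phi)\tau$ for $\tau\in[0,1]$.

For any budget and any $a\in\N$, $\exp(\nabla_S\phi)$ is also the holonomy of a layer within budget on some $[a,b]$, $b\in\N$, in which every $\Gamma_s$ has the form $\exp(\tau\nabla_S\phi)$ with $\tau\in[0,1]$.
\end{lemma}

\begin{proof}
The flow $\chi$ fixes the complement of $\supp\beta$. It satisfies $\partial_s\chi^\tau>0$ and $\partial_\tau\chi^\tau(s)=\beta(s)\,\partial_s\chi^\tau(s)$. So $u_\phi$ is a layer with $V=\beta(s)\nabla_S\phi$, and $\Gamma_s=\exp\big((\int_0^s\beta)\nabla_S\phi\big)$. The estimate holds because $u_{\tau\phi}$ is smooth in $(\tau,s,\theta)$ and vanishes for $\tau=0$.

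Since $\sum\delta_k=\infty$, there are finitely many numbers $0\leq\tau_k\leq\delta_k/C(\phi)$, $a\leq k<b$, whose sum is $1$. Place a translate of $u_{\tau_k\phi}$ on each $[k,k+1]$.
\end{proof}

\subsection{Free families of metrics}

Let $A$ be a symmetric contravariant $2$-tensor field on $S$, and put $(\dv A)^i=\nabla_kA^{ik}$. For every function $\eta$,
\begin{equation}\label{e:leibniz}
A\,d\eta=\dv(\eta A)-\eta\dv A.
\end{equation}
We view $J(A)=(A,\dv A)$ as a section of the Euclidean bundle $\E=\mathrm{Sym}^2TS\oplus TS$.

\begin{lemma}[Freeness]\label{le:free}
There exist $m\geq2$ and smooth functions $\phi_0=0,\phi_1,\dots,\phi_m$ on $S$ with the following property. For $\rho>0$ set
\[
\kappa_i=\exp(\rho\nabla_S\phi_i),\qquad A_i=\kappa_i^*g^{-1}.
\]
For all small $\rho$, the sections $J(A_0),\dots,J(A_m)$ span $\E$ at each point. Every smooth vector field $X$ can then be written
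\begin{equation}\label{e:split}
X=\sum_{i=0}^mA_i\,d\eta_i,
\end{equation}
where the $\eta_i$ are obtained from $X$ by smooth linear bundle maps.
\end{lemma}

\begin{proof}
At a fixed point $\theta$, the linear map $\phi\mapsto J(\Hess\phi)(\theta)$, with indices raised, is onto $\E_\theta$. Indeed, in normal coordinates $y$ centered at $\theta$, quadratic forms give every first component, and $\phi=y_i^3$ gives $(0,6\partial_i)$. By compactness, finitely many sections $J(\Hess\phi_i)$ span $\E$ everywhere. As $\rho\to0$, the tensor $(A_i-A_0)/\rho$ tends to $-2\Hess\phi_i$ in $C^\infty$. This proves the spanning property.

The Gram operator $G=\sum_iJ(A_i)\otimes J(A_i)$ is therefore invertible. Put $\eta_i=\langle J(A_i),G^{-1}(0,-X)\rangle$. Then $\sum\eta_iA_i=0$ and $\sum\eta_i\dv A_i=-X$, so \eqref{e:split} follows from \eqref{e:leibniz}.
\end{proof}

Each term of \eqref{e:split} is the pullback of a gradient field, whence
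\begin{equation}\label{e:conj}
\exp(\tau A_i\,d\eta)=\kappa_i^{-1}\circ\exp\big(\tau\nabla_S(\eta\circ\kappa_i^{-1})\big)\circ\kappa_i.
\end{equation}
All three factors on the right are covered by Lemma~\ref{le:elem}.

\subsection{Exact correction}

Put $\ell=2m$. It matters below that this length does not depend on $\delta$.

\begin{lemma}[Correcting layers]\label{le:correct}
For every $\delta\in(0,1/2]$ there is a $C^\infty$ neighborhood $\mathcal U$ of the identity in $\Diff(S)$ whose elements are all holonomies of layers on $[0,\ell]$ with $|u|_2\leq\delta$.
\end{lemma}

\begin{proof}
\emph{Background.} Take $\rho$ small and stack the unit layers
\[
u_{\rho\phi_1},\ u_{-\rho\phi_1},\ \dots,\ u_{\rho\phi_m},\ u_{-\rho\phi_m}.
\]
We obtain a layer $u^0$ with $|u^0|_2\leq\delta/2$, for which $\Gamma_{2i-1}=\kappa_i$ and $\Gamma_{2i}=\id$. It vanishes near every integer value of $s$. Fix $\zeta\in C_c^\infty((0,\ell))$, nonnegative and equal to $1$ on $[1,\ell-1]$. For $v\in C^\infty([0,\ell]\times S)$ near $0$, let $\mathcal H(v)$ be the holonomy of $u^0+\zeta v$. Then $\mathcal H(0)=\id$. By Lemma~\ref{le:tame}, both $\mathcal H$ and the whole flow $\Gamma$ are smooth tame functions of $v$.

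\emph{Linearization.} Fix $v$ near $0$. A variation $\dot v$ changes $F$ by $\xi=\zeta\dot v$, and it changes $V$ by
\[
\dot V=\frac{\nabla_S\xi-V\,\partial_s\xi}{\partial_sF}.
\]
By variation of constants, $D\mathcal H(v)\dot v=d\Gamma_\ell(Y)$, where $Y=\int_0^\ell\Gamma_s^*\dot V\,ds$. Introduce
\[
\eta(s,\theta)=\xi(s,\Gamma_s(\theta)),\qquad P_s=\Gamma_s^*\Big(\frac{g^{-1}+V\otimes V}{\partial_sF}\Big),\qquad Q_s=\Gamma_s^*\Big(\frac{V}{\partial_sF}\Big).
\]
Let $d$ denote the differential on $S$. Since $\partial_s\eta=(\partial_s\xi+d\xi(V))\circ\Gamma_s$, we have
\[
\Gamma_s^*\dot V=P_s\,d\eta-Q_s\,\partial_s\eta.
\]
The function $\eta$ vanishes near $s=0$ and $s=\ell$. Integrating by parts in $s$ and using \eqref{e:leibniz}, we get
\begin{equation}\label{e:Y}
Y=\dv\Big(\int_0^\ell\eta\,P_s\,ds\Big)-\int_0^\ell\eta\,(\dv P_s-\partial_sQ_s)\,ds.
\end{equation}

\emph{Right inverse.} Define
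\[
J_s=(P_s,\ \dv P_s-\partial_sQ_s),\qquad G=\int_0^\ell\zeta(s)\,J_s\otimes J_s\,ds.
\]
For $v=0$ we have $J_{2i-1}=J(A_i)$ and $J_2=J(A_0)$. By Lemma~\ref{le:free} and continuity in $s$, the operator $G$ is then positive definite on every fiber of $\E$. This remains true for $v$ near $0$. Given a vector field $X$, define $\dot v$ by
\[
\dot v(s,\Gamma_s(\theta))=\big\langle J_s(\theta),\,G(\theta)^{-1}(0,-X(\theta))\big\rangle.
\]
Then $\int\eta J_s\,ds=(0,-X)$, and \eqref{e:Y} gives $Y=X$.

This right inverse is obtained from $v$, $\Gamma$ and the prescribed tangent vector by differentiation, integration in $s$, smooth pointwise operations, composition and inversion of diffeomorphisms. These operations are smooth tame \cite[Part II]{Hamilton}. The Nash--Moser theorem, applied on a neighborhood of $0$ where $|\zeta v|_2\leq\delta/2$, gives the result.
\end{proof}

We now combine approximation and correction. The correcting layer is placed \emph{first}. In this way its size, and hence the required accuracy, are known before the long approximating part is chosen.

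\begin{proposition}[Realization of an isotopy by a layer]\label{pr:stage}
Let $(\Psi_t)_{t\in[0,1]}$ be an isotopy of $S$. Fix a budget, $a\in\N$ and $\varepsilon>0$. There exist a layer within budget on some $[a,b]$, $b\in\N$, and an increasing homeomorphism $\sigma\colon[0,1]\to[a,b]$ such that
\[
\Gamma_b=\Psi_1,\qquad d(\Gamma_{\sigma(t)},\Psi_t)\leq\varepsilon\quad\text{for all }t\in[0,1].
\]
\end{proposition}

\begin{proof}
\emph{Parameters.} Put $\delta=\min\{\delta_{a+\ell},\varepsilon/(4\ell)\}$, and let $\mathcal U$ be given by Lemma~\ref{le:correct}. Apply Lemma~\ref{le:free} with $\rho$ so small that $\rho\|\nabla_S\phi_i\|\leq\varepsilon/4$ for all $i$.

\emph{Approximation.} Let $X_t$ be the field defined by $\partial_t\Psi_t=X_t\circ\Psi_t$. Write $X_t=\sum A_i\,d\eta_{i,t}$ as in \eqref{e:split}. The \emph{block}
\[
B_{t,\tau}=\exp(\tau A_m\,d\eta_{m,t})\circ\dots\circ\exp(\tau A_0\,d\eta_{0,t})
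\]
is smooth in all variables, with $B_{t,0}=\id$ and $\partial_\tau B_{t,\tau}|_{\tau=0}=X_t$. It is thus a consistent one-step method for the flow of $X_t$. Its prolongation to jets of any order is a consistent one-step method for the prolonged equation. Set
\[
W_k=B_{(k-1)/N,\,1/N}\circ\dots\circ B_{0,\,1/N},\qquad0\leq k\leq N.
\]
By the convergence of one-step methods, the $C^p$ distance between $W_k$ and $\Psi_{k/N}$ is $O(1/N)$ for each $p$, uniformly in $k$. In particular $Z=W_N^{-1}\circ\Psi_1$ tends to the identity in $C^\infty$. For large $N$ it belongs to $\mathcal U$.

\emph{Stacking.} On $[a,a+\ell]$ place a layer with holonomy $Z$ and $|u|_2\leq\delta$. By \eqref{e:conj}, $W_N$ is a finite composition of maps of the form $\exp(\nabla_S\phi)$. Realize them one after the other, within budget, by Lemma~\ref{le:elem}. The total holonomy is $W_N\circ Z=\Psi_1$.

\emph{Intermediate positions.} Let $\sigma(0)=a$, let $\sigma(k/N)$ be the end of the $k$-th block, and interpolate linearly. For $k\geq1$ we have $\Gamma_{\sigma(k/N)}=W_k\circ Z$, which is $O(1/N)$ away from $\Psi_{k/N}$. In the correcting layer $\|V\|\leq2\delta$, so points move by at most $\varepsilon/2$. During a triple \eqref{e:conj} they move by at most $\varepsilon/2+O(1/N)$, and their net displacement is $O(1/N)$. Each block has $m+1$ triples. Hence $d(\Gamma_{\sigma(t)},\Psi_t)\leq\varepsilon/2+O(1/N)$ for all $t$, and it suffices to take $N$ large.
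\end{proof}

\subsection{The interpolation theorems}

\begin{theorem}[Universality of secants]\label{th:main}
Let $(\psi_t)_{t\geq0}$ be an isotopy of $S$, let $(\varepsilon_j)_{j\in\N}$ be positive numbers, and let $\omega$ be a modulus which is not Dini. There exist $f\in\F_\omega$ and a decreasing homeomorphism $r\colon[0,\infty)\to(0,1]$ such that, for every $j\in\N$,
\[
H_{r(j)}=\psi_j,\qquad d(H_{r(t)},\psi_t)\leq\varepsilon_j\quad\text{for }t\in[j,j+1].
\]
Moreover $f$ has the same unparametrized gradient curves as a convex coercive function $\tilde f\in C^\infty(\R^n)$, which is flat at $0$ and has positive definite Hessian elsewhere.
\end{theorem}

\begin{proof}
Put $a_0=0$. Given $a_j$, apply Proposition~\ref{pr:stage} to $\Psi_t=\psi_{j+t}\circ\psi_j^{-1}$, with accuracy $\varepsilon_j$ and with
\[
\delta_k=\min\Big\{\frac{\omega(e^{-k-1})}{C_n},\ \frac1{j+2}\Big\}.
\]
This is a budget because $\omega$ is not Dini. We obtain a layer on $[a_j,a_{j+1}]$ and a homeomorphism $\sigma_j$. Let $u$ be the sum of all these layers, and put $f=f_u$ and $r(j+t)=e^{-\sigma_j(t)}$.

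The assertions on $H$ follow by induction, since $d$ is invariant under right composition with diffeomorphisms. By \eqref{e:hess} we have $\|\nabla^2f(x)-I\|\leq\omega(\|x\|)$. As $|u|_2\to0$ when $s\to\infty$, the same estimate shows that $f$ is $C^2$ at $0$, with $\nabla f(0)=0$ and $\nabla^2f(0)=I$. Lemma~\ref{le:flat} provides $\tilde f$.
\end{proof}

The shapes of the level sets can be imposed as well. If a smooth convex body contains $0$ in its interior, we identify its boundary with $S$ by radial projection.

\begin{theorem}[Interpolation of level sets and transition maps]\label{th:shapes}
Let $(T_j)_{j\in\N}$ be convex bodies of $\R^n$ with smooth positively curved boundaries, each containing $0$ in its interior. Let $\Phi_j\colon\bd T_j\to\bd T_{j+1}$ be diffeomorphisms which belong to $\Diff_0(S)$ under the radial identifications. There exist numbers $r_j>0$ and a convex coercive $f\in C^\infty(\R^n)$ such that:
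\begin{itemize}
\item[(i)] the $r_jT_j$ are sublevel sets of $f$, and they decrease strictly to $\argmin f=\{0\}$;
\item[(ii)] $\nabla^2f$ is positive definite outside $0$;
\item[(iii)] for every $j$ and $x\in\bd T_j$, the gradient curve through $r_jx$ passes through $r_{j+1}\Phi_j(x)$.
\end{itemize}
Conversely, for such a function $f$, property (iii) forces $\Phi_j\in\Diff_0(S)$.
\end{theorem}

\begin{proof}
The level sets of a smooth convex function with $\argmin f=\{0\}$ are radial graphs which depend smoothly on the level. Following gradient curves from one level to another gives an isotopy. This proves the last assertion.

Let $p$ be the gauge of $T_j$, and put $p_\tau=(1-\tau)\|\cdot\|+\tau p$ for $\tau\in[0,1]$. The matrix $\nabla^2p_\tau(x)$ is positive semidefinite with kernel $\R x$, and $\langle\nabla p_\tau(x),x\rangle>0$. So $p_\tau^2$ has positive definite Hessian outside $0$, uniformly in $x$ and $\tau$.

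Choose a smooth compactly supported function $\tau(s)\in[0,1]$, equal to $1$ on a long interval, with $\tau'$ and $\tau''$ small. Then $u_j(s,\theta)=-\log p_{\tau(s)}(\theta)$ is a layer. The function $f_{u_j}(x)=\frac12p_{\tau(s)}(x)^2$ has positive definite Hessian outside $0$, and one of its sublevel sets is homothetic to $T_j$. The holonomy of $u_j$ factors as $M_j'\circ M_j$, where $M_j$ leads from the outer sphere to the boundary of this set, and $M_j'$ leads on to the inner sphere. Both maps lie in $\Diff_0(S)$ by the first paragraph.

Stack translates of $u_0,u_1,\dots$ in $s\geq0$. Between $u_j$ and $u_{j+1}$ insert a layer with $|u|_2\leq1/(2C_n)$ and holonomy $M_{j+1}^{-1}\circ\Phi_j\circ(M_j')^{-1}$, given by Proposition~\ref{pr:stage}. The resulting function $f_u$ is continuous at $0$, because $F$ increases in $s$ and equals $s$ between layers. It satisfies (i)--(iii). It is convex on segments avoiding $0$, hence on all segments by continuity. Lemma~\ref{le:flat} concludes.
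\end{proof}

\section{Convex interpolation of gradient sequences}

\subsection{Factorization into gradients of convex functions}

A \emph{gradient map} of an open set $\Omega\subset\R^n$ is a map $\id+\nabla v$, where $v\in C_c^\infty(\Omega)$ and $I+\nabla^2v$ is positive definite. It is the gradient of the strongly convex function $\|\cdot\|^2/2+v$, hence a diffeomorphism of $\R^n$. Our tool is the semigroup law of Hamilton--Jacobi equations with quadratic Hamiltonians, familiar from Moreau envelopes.

\begin{lemma}[Composition rule]\label{le:HJ}
Let $v\in C_c^\infty(\R^n)$, and let $P$ be a symmetric matrix such that $\id+P\nabla v$ is a diffeomorphism. There is a smooth function $w$, supported in $\supp v$, such that for every matrix $P'$,
\begin{equation}\label{e:HJ}
(\id+P'\nabla w)\circ(\id+P\nabla v)=\id+(P+P')\nabla v.
\end{equation}
Its Hessian at $y+P\nabla v(y)$ is $\nabla^2v(y)\,(I+P\nabla^2v(y))^{-1}$.
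\end{lemma}

\begin{proof}
Define $w(y+P\nabla v(y))=v(y)+\frac12\langle P\nabla v(y),\nabla v(y)\rangle$. Differentiating and cancelling the invertible matrix $I+\nabla^2v(y)P$ gives $\nabla w(y+P\nabla v(y))=\nabla v(y)$. All the claims follow.
\end{proof}

\begin{theorem}[Factorization]\label{th:factor}
Let $\Omega\subset\R^n$ be open. Every diffeomorphism reached by an isotopy supported in a compact subset of $\Omega$ is a finite composition of gradient maps of $\Omega$.
\end{theorem}

\begin{proof}
Let $\mathcal G$ be the set of such compositions. Taking $P=I$ and $P'=-I$ in \eqref{e:HJ} shows that it is a group.

\emph{Reduction to one coordinate.} Cut the isotopy into short pieces and use fragmentation. We are reduced to the case where $\Omega$ is a cube centered at $0$, and the diffeomorphism $h$ is supported in a fixed cube $K=[-\alpha,\alpha]^n\subset\Omega$ and is as close to the identity as we wish. Set
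\[
h_{[i]}(x)=(h_1(x),\dots,h_i(x),x_{i+1},\dots,x_n).
\]
These are diffeomorphisms close to the identity and supported in $K$. The map $h$ is the product of the maps $h_{[i]}\circ h_{[i-1]}^{-1}$, and each of them changes only one coordinate. It is thus enough to treat $h=\id+a\,e_1$, with $a$ small in $C^2$ and supported in $K$.

Fix $K'=[-\alpha',\alpha']^n\subset\Omega$ with $\alpha'>\alpha$, and write $x=(x_1,x')$. For a smooth function $b$ of one variable and all small $\epsilon>0$, the map
\begin{equation}\label{e:stretch}
x\mapsto(x_1+\epsilon\,b(x_1),\,x')
\end{equation}
agrees on $K'$ with a gradient map: cut off $\epsilon$ times a primitive of $b$. Also, the conjugate $\sigma k\sigma^{-1}$ of a diffeomorphism $k$ depends only on the restriction of $\sigma$ to $\supp k$. So conjugation by \eqref{e:stretch} sends elements of $\mathcal G$ supported in $K'$ to $\mathcal G$.

\emph{Displacements of mean zero.} Let $a$ be small and supported in $K'$, with $\int a(x_1,x')\,dx_1=0$ for all $x'$. Fix a map $R=\mathrm{diag}(1+\epsilon,1,\dots,1)$ of the form \eqref{e:stretch}, and put $c=(1+\epsilon)^2-1$. The function
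\[
v(x)=\frac1c\int_{-\infty}^{x_1}a(t,x')\,dt
\]
is small in $C^2$ and supported in $K'$. It satisfies $(R^2-I)\nabla v=a\,e_1$. Lemma~\ref{le:HJ} with $P=-I$ and $P'=R^2$ gives
\[
\id+a\,e_1=(\id+R^2\nabla w)\circ(\id-\nabla v),
\]
where $w$ is supported in $K'$ and has a small Hessian. Furthermore
\[
\id+R^2\nabla w=R\circ\big(\id+\nabla(w\circ R)\big)\circ R^{-1}.
\]
The middle factor is a gradient map supported in $R^{-1}K'\subset K'$. Hence $\id+a\,e_1\in\mathcal G$.

\emph{Removing the mean.} Let now $a$ be small and supported in $K$, and put $\bar a(x')=\int a\,dx_1$. Fix disjoint compact intervals $I_1,I_2\subset(\alpha,\alpha')$ and smooth functions $\beta_i$ of integral $1$ supported in $I_i$. Fix a map $\sigma$ of the form \eqref{e:stretch}, where $b$ is compactly supported in $(\alpha,\alpha')$, with $b'=1$ on $I_1$ and $b=0$ on $I_2$. We may use the same $\epsilon$ as before. By the previous step,
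\[
k=\id-c^{-1}\bar a(x')\big(\beta_1(x_1)-\beta_2(x_1)\big)e_1
\]
belongs to $\mathcal G$, and so does $\sigma k\sigma^{-1}$. The latter map changes only $x_1$. Over $I_1$, conjugation multiplies both lengths and displacements by $1+\epsilon$. The integral of the new displacement is therefore
\[
-c^{-1}\bar a\,\big((1+\epsilon)^2-1\big)=-\bar a.
\]
The maps $h$ and $\sigma k\sigma^{-1}$ have disjoint supports, so their displacements add. Their product has a small displacement of mean zero, and it lies in $\mathcal G$. Hence $h\in\mathcal G$.
\end{proof}

\subsection{Universality of gradient descent}

Fix $\gamma\in(0,1)$ and put $q=1-\gamma$. For $f_0=\|\cdot\|^2/2$, gradient descent with step $\gamma$ is the map $x\mapsto qx$. Its orbit space $\mathcal M=(\R^n\setminus\{0\})/q^{\mathbb Z}$ is diffeomorphic to $S^{n-1}\times S^1$.

Let $\D$ be the group of diffeomorphisms of $\R^n\setminus\{0\}$ which commute with $x\mapsto qx$ and are isotopic to the identity through such maps. Every diffeomorphism of $\mathcal M$ isotopic to the identity lifts to $\D$. The group also contains
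\begin{equation}\label{e:skew}
r\theta\mapsto r\,q^{-\tau(\theta)}h(\theta),\qquad h\in\Diff_0(S),\quad\tau\in C^\infty(S).
\end{equation}

\begin{lemma}[Realization in a shell]\label{le:shell}
Let $\Phi\in\D$, let $r>0$, and let $\omega$ be a modulus which is not Dini. There exist $r'>0$ and $w\in C_c^\infty(\{r'<\|x\|<qr\})$, with $\|\nabla^2w(x)\|\leq\omega(\|x\|)$, having the following property. Every gradient sequence of $f_0+w$ with step $\gamma$ and $\|x_0\|>qr$ has exactly one term with $qr'<\|x_k\|\leq r'$. It is the first term of norm at most $r'$, and it equals $q^k\Phi(x_0)$. Any smaller value of $r'$ also works.
\end{lemma}

\begin{proof}
Cover $\mathcal M$ by the images of finitely many open cubes $\Omega$ with $q\sup_\Omega\|x\|<\inf_\Omega\|x\|$. The dilates $q^k\Omega$, $k\in\mathbb Z$, of such a cube are disjoint. Cut an isotopy from $\id$ to $\Phi$ into short pieces and fragment them on $\mathcal M$. The factorizations lift to $\D$, since a map close to the identity has a unique lift close to the identity. By Theorem~\ref{th:factor}, $\Phi$ is then a finite composition of equivariant extensions of gradient maps of the cubes. The conclusion of the lemma is stable under composition: use consecutive shells. So assume that $\Phi$ extends a single gradient map $\id+\nabla v$ of $\Omega$.

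For $t\in[0,1]$ let $w_t$ be given by Lemma~\ref{le:HJ} with $P=tI$. We have $\|\nabla^2w_t\|\leq C$ uniformly in $t$, and
\begin{equation}\label{e:sub}
\big(\id+(t'-t)\nabla w_t\big)\circ(\id+t\nabla v)=\id+t'\nabla v.
\end{equation}
Choose $a\in\N$ with $q^a\sup_\Omega\|x\|<qr$. As $\omega$ is not Dini, there is a subdivision $0=t_a<t_{a+1}<\dots<t_b=1$ such that
\[
\frac{qC}{\gamma}\,(t_{k+1}-t_k)\leq\omega\big(q^k\inf_\Omega\|x\|\big).
\]
Define
\[
w(x)=-\frac q\gamma\sum_{k=a}^{b-1}(t_{k+1}-t_k)\,q^{2k}\,w_{t_k}(q^{-k}x).
\]
The terms have disjoint supports, so the Hessian bound holds. Take $r'<q^b\inf_\Omega\|x\|$.

For $a\leq k<b$ and $y\in\Omega$, one step of gradient descent is
\[
q^ky\ \longmapsto\ q^{k+1}\big(y+(t_{k+1}-t_k)\nabla w_{t_k}(y)\big)\ \in q^{k+1}\Omega.
\]
Elsewhere it is $x\mapsto qx$. If the class of $x_0$ in $\mathcal M$ does not meet $\Omega$, then $x_k=q^kx_0=q^k\Phi(x_0)$ for all $k$. Otherwise the sequence visits $q^a\Omega,\dots,q^b\Omega$ in this order. By \eqref{e:sub} it goes from some $q^ay$ to $q^b(y+\nabla v(y))$, and from then on $x_k=q^k\Phi(x_0)$. The assertions follow.
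\end{proof}

\begin{theorem}[Universality of gradient descent]\label{th:gd}
Let $\gamma\in(0,1)$, let $(\Phi_j)_{j\geq1}$ be a sequence in $\D$, and let $\omega$ be a modulus which is not Dini. There exist $f\in\F_\omega$ and radii $1=r_0>r_1>\dots\to0$ with the following property. Let $x_{k+1}=x_k-\gamma\nabla f(x_k)$ with $\|x_0\|>q$, and let $k_j$ be the first index with $\|x_{k_j}\|\leq r_j$. Then
\begin{equation}\label{e:gd}
x_{k_j}=q^{k_j}\,\Phi_j\circ\dots\circ\Phi_1(x_0),\qquad\|x_{k_j}\|>qr_j.
\end{equation}
If all the $\Phi_j$ are equal and $\varepsilon\in(0,1/2]$, then \eqref{e:gd} can also be achieved with $r_j=q^{jN}$ for some integer $N$. The function is then $C^{1,1}$ and smooth outside its minimizer $0$, with $\|\nabla^2f-I\|\leq\varepsilon$ there.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:shell} to $\Phi_j$, with $r=r_{j-1}$ and the modulus $\min\{\omega,1/j\}$. This gives $w_j$ and $r_j=r'$. Put $f=f_0+\sum_jw_j$. The supports are disjoint, and each $w_j$ vanishes near $0$ with $\|\nabla^2w_j\|\leq1/j$. Thus $f\in\F_\omega$. Formula \eqref{e:gd} follows by induction, because $\Phi_j$ commutes with $x\mapsto qx$.

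In the stationary case apply the lemma once, with $\omega=\varepsilon$, $r=1$ and $r'=q^N$. Then take $w_{j+1}(x)=q^{2jN}w(q^{-jN}x)$.
\end{proof}

\section{Consequences for convex optimization}

\subsection{Secants may be chaotic}

A closed manifold of dimension $p\geq1$ embeds in the unit sphere of $\R^{2p+1}$, and its vector fields extend to the sphere. By Theorem~\ref{th:main}, every smooth flow on such a manifold is followed by the secants of gradient curves of a smooth convex function on $\R^{2p+1}$.

Exactness also transfers measure theoretic properties. Katok \cite{Katok} constructed a smooth area preserving Bernoulli diffeomorphism of $S^2$. Its square is Bernoulli and preserves orientation, so it lies in $\Diff_0(S^2)$ by Smale's theorem \cite{Smale}. Theorem~\ref{th:main} gives the following.

\begin{corollary}[Bernoulli secants]
There exist a smooth convex coercive function on $\R^3$, radii $r_j\downarrow0$ and a measurable function $\xi$ on $S^2$, not almost everywhere constant, with the following property. If $\theta$ is uniform on $S^2$, the variables $\xi(H_{r_j}(\theta))$, $j\in\N$, are independent and identically distributed.
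\end{corollary}

For gradient descent the plane suffices. Every compactly supported diffeomorphism of an open square is compactly isotopic to the identity \cite{Smale}. Placed in a small square away from $0$, it extends to an element of $\D$. By Theorem~\ref{th:gd}, it is executed exactly by the rescaled iterates of a planar function whose condition number is as close to $1$ as we wish. This applies to horseshoes, and to the Turing complete disk diffeomorphism of \cite{CMPP}.

\subsection{Iteration counts may be arbitrary Birkhoff sums}

\begin{corollary}[Prescribed iteration counts]\label{co:count}
Let $\gamma\in(0,1)$, $q=1-\gamma$, $\varepsilon\in(0,1/2]$, $h\in\Diff_0(S)$ and $\tau\in C^\infty(S)$. There exist an integer $N$ and a $C^{1,1}$ function $f$, minimal at $0$, with $\|\nabla^2f-I\|\leq\varepsilon$ outside $0$, such that the following holds. From every $\theta\in S$, gradient descent with step $\gamma$ first reaches $\|x\|\leq q^{jN}$ after exactly
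\[
jN+\Big\lceil\sum_{i<j}\tau(h^i(\theta))\Big\rceil
\]
steps.
\end{corollary}

\begin{proof}
Apply the stationary case of Theorem~\ref{th:gd} to the map \eqref{e:skew}. Taking norms in \eqref{e:gd} gives $jN\leq k_j-\sum_{i<j}\tau(h^i(\theta))<jN+1$.
\end{proof}

\subsection{One smooth function serves for all step sizes}

\begin{corollary}[Shadowing by gradient sequences]\label{co:steps}
In Theorem~\ref{th:main} one can choose $\tilde f$ with $\frac12$-Lipschitz gradient and with the following property. Let $\gamma_k\in(0,1]$ satisfy $\sum\gamma_k=\infty$, and let $x_{k+1}=x_k-\gamma_k\nabla\tilde f(x_k)$ with $x_0\neq0$. Then $x_k\to0$ without reaching $0$, and there is $\theta\in S$ such that
\[
\Big\|\frac{x_k}{\|x_k\|}-H_{\|x_k\|}(\theta)\Big\|\leq\|x_k\|\qquad\text{whenever }\|x_k\|\leq1.
\]
For each such sequence of steps, every $\theta\in S$ is obtained from some $x_0\in S$.
\end{corollary}

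\begin{proof}
On the punctured unit ball consider the label $\pi(x)=H_{\|x\|}^{-1}(x/\|x\|)$. It is smooth and constant along gradient curves, so $d\pi(\nabla\tilde f)=0$. Let $M_j\geq1$ bound its second derivative on $\{2^{-j-2}\leq\|x\|\leq1\}$. Let $L_j\geq1$ be a nondecreasing sequence such that $H_r$ is $L_j$-Lipschitz for $r\geq2^{-j-1}$. These numbers depend only on $f$.

On $\{\|x\|\leq2^{-j}\}$ we have $f<4^{-j}$, so only the terms of index $i>j$ contribute to the series \eqref{e:series}. We can therefore choose its coefficients so that $\|\nabla^2\tilde f\|\leq1/2$ everywhere, and
\[
\|\nabla\tilde f(x)\|\leq\frac{2^{-j-3}}{M_jL_j}\qquad\text{for }\|x\|\leq2^{-j}.
\]

Put $\Delta_k=\|x_{k+1}-x_k\|$, so that $\Delta_k\leq\|x_k\|/2$. By \eqref{e:grad}, the angle between $x$ and $\nabla\tilde f(x)$ is at most $\pi/6$. Hence
\[
\|x_k\|/2\leq\|x_{k+1}\|\leq\|x_k\|-\Delta_k/2.
\]
Since $\sum\gamma_k=\infty$, it follows that $x_k\to0$, uniformly for $x_0\in S$.

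The steps which start in $\Sigma_j=\{2^{-j-1}<\|x\|\leq2^{-j}\}$ have total length at most $2$. By Taylor's formula each of them changes $\pi$ by at most $M_j\Delta_k^2$. Together they change it by at most $2^{-j-2}/L_j$. So $\pi(x_k)$ has a limit $\theta$, and $\|\pi(x_k)-\theta\|\leq2^{-j-1}/L_j$ when $x_k\in\Sigma_j$. Applying $H_{\|x_k\|}$ gives the estimate.

On $S$, the map $x_0\mapsto\theta$ is a uniform limit of continuous maps, and it moves points by at most $1/2$. It has degree one, so it is onto.
\end{proof}

\subsection{One function may have all limit sets}

The limit set of the secants of a nonconstant gradient curve is a \emph{continuum}, that is, a nonempty compact connected set.

\begin{corollary}[All continua at once]\label{co:continua}
Let $n\geq3$. There is a convex coercive $f\in C^\infty(\R^n)$, with $\argmin f=\{0\}$, such that every continuum of $S$ is the limit set of the secants of some gradient curve of $f$.
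\end{corollary}

\begin{proof}
By Theorem~\ref{th:main}, it suffices to find an isotopy whose orbits have all continua as limit sets. Let $\mathcal N_j$ be a finite $2^{-j}$-net in the space of continua, for the Hausdorff distance $d_H$. A \emph{word} of order $j$ is a sequence $\alpha=(K_0,\dots,K_j)$ with $K_i\in\mathcal N_i$ and $d_H(K_i,K_{i+1})\leq2^{1-i}$.

By induction on $j$ we construct $\psi_t$ on $[j,j+1]$, stationary near both ends, and a closed ball $D_\alpha\subset S$ for each word of order $j$. Each ball will lie in the ball of the parent word. For $\theta\in D_\alpha$ we require
\begin{equation}\label{e:tour}
d_H\big(\{\psi_t(\theta):j\leq t\leq j+1\},\,K_j\big)<7\cdot2^{-j},\qquad\mathrm{dist}(\psi_{j+1}(\theta),K_j)<2^{-j}.
\end{equation}

Choose distinct points $\theta_\alpha$, each interior to its parent ball, or anywhere if $j=0$. Then $\psi_j(\theta_\alpha)$ lies in the open $7\cdot2^{-j}$-neighborhood of $K_j$. This neighborhood is connected. Since $\dim S\geq2$, it stays connected when finitely many points are removed. Move the points one at a time, each along a smooth path in its neighborhood which avoids the other points. Choose the path to pass within $2^{-j}$ of every point of $K_j$, and to end within $2^{-j-1}$ of $K_j$. Extend these motions to an isotopy of $S$. By continuity, \eqref{e:tour} holds on a small ball $D_\alpha$ around $\theta_\alpha$.

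Given a continuum $K$, choose $K_j\in\mathcal N_j$ with $d_H(K_j,K)\leq2^{-j}$. The initial segments of this sequence are words, and their nested balls have a common point. By \eqref{e:tour}, the orbit of that point has limit set $K$.
\end{proof}

\subsection{Thom's conjecture fails for typical strongly convex functions}

For $0<\mu<L$, let $\F_{\mu,L}$ be the class of $\mu$-strongly convex functions on $\R^n$ with $L$-Lipschitz gradient. With the topology of locally uniform convergence, it is completely metrizable. The gradient and the minimizer $x_f$ depend continuously on $f$. Secants and transition maps $H_r^f$ are now taken with respect to $x_f$. They are well defined, and $H_r^f$ is continuous in $f$ for the distance $d$, because $\nabla f$ is $L$-Lipschitz and $\langle\nabla f(x),x-x_f\rangle\geq\mu\|x-x_f\|^2$.

\begin{theorem}[Generic universality]\label{th:generic}
Let $0<\mu<L$ and $\gamma\in(0,1/L)$. Every $f$ in a residual subset of $\F_{\mu,L}$ has the following properties.
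\begin{itemize}
\item[(i)] Each element of $\Diff_0(S)$ is a uniform limit of maps $H_{r_k}^f$ with $r_k\to0$. In particular, the secants of every nonconstant gradient curve accumulate at every point of $S$.
\item[(ii)] From every $x_0\neq x_f$, the secants of gradient descent with step $\gamma$ accumulate at every point of $S$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $c=(\mu+L)/2$. Call a function \emph{round} if it is smooth and equals $\min f+c\|x-x_f\|^2/2$ near $x_f$.

\emph{Round functions are dense.} Mollify $f$ and mix it with a small proportion of $cf_0$. We may thus assume that $f$ is smooth, with Hessian eigenvalues in a compact subinterval of $(\mu,L)$. Normalize $x_f=0$ and $f(0)=0$, so that $\nabla^i(f-cf_0)=O(\|x\|^{2-i})$ for $i\leq2$. Let $\lambda\colon\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. The function
\[
cf_0+\lambda(\epsilon\log\|x\|)\,(f-cf_0)
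\]
has Hessian $(1-\lambda)cI+\lambda\nabla^2f+O(\epsilon)$. For small $\epsilon$ it is a round element of $\F_{\mu,L}$, and it tends to $f$ as $\epsilon\to0$.

Below we modify a round function in a tiny ball around its minimizer. There we replace $cf_0$ by $c$ times a function whose Hessian is within $(L-\mu)/(L+\mu)$ of $I$. Such a modification stays in $\F_{\mu,L}$ and is uniformly small.

\emph{Curves.} For $\Psi\in\Diff_0(S)$ and an integer $p\geq1$, consider the set of $f$ such that $d(H_r^f,\Psi)<1/p$ for some $r<1/p$. It is open. For a round function, $H_r^f$ equals a fixed $H\in\Diff_0(S)$ for all small $r$. By Proposition~\ref{pr:stage} we can insert a layer with holonomy $\Psi\circ H^{-1}$ in an arbitrarily small ball. So the set is dense. Intersect these sets over all $p$ and over a countable $d$-dense family of maps $\Psi$. This gives the first claim in (i). The second follows by taking rotations for $\Psi$, since every nonconstant gradient curve, extended backward if necessary, crosses the unit sphere around $x_f$.

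\emph{Sequences.} We have $\|x_{k+1}-x_f\|\geq(1-\gamma L)\|x_k-x_f\|$, so the secants are defined. Let $O_p$ be the set of $f$ with the following property: whenever $1/p\leq\|x_0-x_f\|\leq p$ and $\theta\in S$, some secant of index $k\geq p$ is at distance less than $1/p$ from $\theta$. By compactness, $O_p$ is open.

Choose finitely many rotations whose successive partial products form a $1/(2p)$-net of $SO(n)$. Given a round function, realize them in consecutive shells by Lemma~\ref{le:shell}, applied with the step $c\gamma$. If the shells are small enough, each of the sequences considered lands in the quadratic region before reaching them, and reaches them after more than $p$ steps. Its direction is then acted on by every element of the net. So $O_p$ is dense, and (ii) holds on $\bigcap_pO_p$.
\end{proof}

\section{Appendix}

The first lemma serves the same purpose as the smoothing near the solution set in \cite{BP}.

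\begin{lemma}[Flattening at the minimizer]\label{le:flat}
Let $f\colon\R^n\to\R$ be convex, with $\argmin f=\{0\}$ and $f(0)=0$. Assume that $f$ is smooth with positive definite Hessian outside $0$, and equals $f_0$ outside the unit ball. Put $\vartheta(t)=te^{-1/t}$ for $t>0$ and $\vartheta(t)=0$ otherwise. If the numbers $b_i>0$ are small enough, then
\begin{equation}\label{e:series}
\tilde f=\sum_{i\geq0}b_i\,\vartheta(f-4^{-i})
\end{equation}
is smooth, convex and coercive. It is flat at $0$, has positive definite Hessian elsewhere, and has the same sublevel sets and unparametrized gradient curves as $f$. Each term of the series has a bounded Hessian.
\end{lemma}

\begin{proof}
The function $\vartheta$ is smooth. For $t>0$ it satisfies $0<\vartheta'\leq1$ and $\vartheta''(t)=t^{-3}e^{-1/t}$. Each term of \eqref{e:series} vanishes near $0$, so it is smooth and convex on $\R^n$. Its Hessian is bounded because $f=f_0$ at infinity. Choose $b_i\leq2^{-i}$ so that the $i$-th term has $C^i$ norm at most $2^{-i}$ on the ball of radius $i+1$. The series then converges in $C^\infty$ on compact sets, and all its derivatives vanish at $0$. Finally $\tilde f=\Theta\circ f$, with $\Theta'>0$ and $\Theta''\geq0$ on $(0,\infty)$. This gives the remaining claims.
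\end{proof}

The second lemma is standard, and we recall the argument.

\begin{lemma}[Flows are tame]\label{le:tame}
The flow $\Gamma\in C^\infty([0,\ell]\times S,S)$, $\Gamma_0=\id$, of a time-dependent vector field $V$ is a smooth tame function of $V$.
\end{lemma}

\begin{proof}
Work on a set where $\|V\|_{C^1}$ is bounded. By Gronwall's lemma, $\|\Gamma\|_{C^1}$ is bounded there. The tame estimate for composition \cite[Part II]{Hamilton} gives, for each $p\geq1$,
\[
\|\partial_s\Gamma_s\|_{C^p(S)}\leq C_p\big(1+\|V\|_{C^p}+\|\Gamma_s\|_{C^p(S)}\big).
\]
Gronwall's lemma yields $\|\Gamma_s\|_{C^p(S)}\leq C_p'(1+\|V\|_{C^p})$. Derivatives in $s$ are estimated from the equation. So the map is tame. Its derivative in the direction $\dot V$ is $d\Gamma_s\big(\int_0^s\Gamma_\sigma^*\dot V\,d\sigma\big)$, which is obtained from $\Gamma$ and $\dot V$ by smooth tame operations. By induction, all its derivatives are tame.
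\end{proof}

In Lemma~\ref{le:correct}, the field $V$ is a nonlinear differential operator applied to $v$, hence a smooth tame function of $v$.

\begin{thebibliography}{99}

\bibitem{AG} M. Abdelgalil and T. T. Georgiou. The holonomy of optimal mass transport: the Gaussian-linear case. Preprint, 2024.

\bibitem{AC} A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26, 2009.

\bibitem{Ballantine} C. S. Ballantine. Products of positive definite matrices, III. \emph{J. Algebra} 10, 1968.

\bibitem{Banyaga} A. Banyaga. \emph{The Structure of Classical Diffeomorphism Groups}. Kluwer, 1997.

\bibitem{BP} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.} 195, 2022. arXiv:2001.07999.

\bibitem{BCVW} C. Bonatti, S. Crovisier, G. Vago and A. Wilkinson. Local density of diffeomorphisms with large centralizers. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 41, 2008.

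\bibitem{CMPP} R. Cardona, E. Miranda, D. Peralta-Salas and F. Presas. Constructing Turing complete Euler flows in dimension 3. \emph{Proc. Natl. Acad. Sci. USA} 118, 2021.

\bibitem{DHL} A. Daniilidis, M. Haddou and O. Ley. A convex function satisfying the \L ojasiewicz inequality but failing the gradient conjecture both at zero and infinity. \emph{Bull. Lond. Math. Soc.} 54, 2022.

\bibitem{DLS} A. Daniilidis, O. Ley and S. Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. \emph{J. Math. Pures Appl.} 94, 2010.

\bibitem{DL} E. Durand-Cartagena and A. Lemenant. Self-contracted curves are gradient flows of convex functions. \emph{Proc. Amer. Math. Soc.} 147, 2019.

\bibitem{Gromov} M. Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem{Hamilton} R. S. Hamilton. The inverse function theorem of Nash and Moser. \emph{Bull. Amer. Math. Soc.} 7, 1982.

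\bibitem{Hartman} P. Hartman. \emph{Ordinary Differential Equations}. Wiley, 1964.

\bibitem{Katok} A. Katok. Bernoulli diffeomorphisms on surfaces. \emph{Ann. of Math.} 110, 1979.

\bibitem{KMP} K. Kurdyka, T. Mostowski and A. Parusi\'nski. Proof of the gradient conjecture of R. Thom. \emph{Ann. of Math.} 152, 2000.

\bibitem{MP} P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata} 38, 1991.

\bibitem{Nash} J. Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.} 63, 1956.

\bibitem{PTT} A. Plakhov, S. Tabachnikov and D. Treschev. Billiard transformations of parallel flows: a periscope theorem. \emph{J. Geom. Phys.} 115, 2017.

\bibitem{Smale} S. Smale. Diffeomorphisms of the 2-sphere. \emph{Proc. Amer. Math. Soc.} 10, 1959.

\end{thebibliography}

\end{document}
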